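# Steady States of Misspecified Markov Decision Processes: Either Steady Behavior or Weak Identification Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent controls a Markov decision process using a possibly misspecified model of its transitions. Esponda and Pouzo showed that her steady states are Berk-Nash equilibria under conditions that include both convergence of her strategies and weak identification of her model. We show that, when the true transitions have full support, either condition is enough without the other, for every discount factor. The two cannot be dropped together. The results extend to recurrent environments and, for continuous positive subjective densities, to compact state and action spaces under weak convergence of frequencies. We also treat states that are never visited, describe frequencies that fail to converge, and characterize the pure steady states for generic payoffs.

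## 1 Introduction

Since Berk (1966) and Nyarko (1991), it has been understood that a Bayesian with a wrong model may never make up her mind. Berk-Nash equilibrium (Esponda and Pouzo, 2016) allows the researcher to study such an agent without tracking her beliefs: behavior must be optimal under a belief, and the belief must give the best fit to the data that the behavior generates. Esponda and Pouzo (2015, 2021) extended the concept to Markov decision processes. Its usefulness there depends on whether it captures the long run of the learning process.

To see the issue, consider a firm that observes the condition $s$ of a machine and chooses a level of maintenance $x$. The firm has a family of theories $Q_\theta$ of how machines wear out, and a belief $\mu$ over them. Writing $\bar Q_\mu=\int Q_\theta\,\mu(d\theta)$, and $\mu'$ for the posterior, it solves
$$W(s,\mu)=\max_x\int\{\pi(s,x,s')+\delta W(s',\mu')\}\,\bar Q_\mu(ds'\mid s,x).$$
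Equilibrium analysis replaces $\mu'$ by $\mu$. The question is when this replacement is harmless in the long run.

Theorem 2 of Esponda and Pouzo (2015) assumes that strategies and state-action frequencies both converge. It shows that the limit is an equilibrium if the agent is sufficiently impatient, or if some limiting belief leaves her nothing to learn. Theorems 2 and 3 of the published version (2021) keep both convergence assumptions and assume *weak identification*, meaning that all best-fitting theories make the same predictions on the path of play. They conclude that the limit is an equilibrium if, in addition, the model is subjectively static, or it is identified, or every state is visited.

Both standing assumptions are restrictive. Weak identification fails when two different wrong theories fit equally well. Convergence of strategies to a mixed limit requires exact indifference in every late period, so it excludes a firm that keeps switching between maintenance rules at stable frequencies.

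Our main result, Theorem 1, removes each assumption in the presence of the other. Table 1 displays the leading case.

| | Weakly identified | Not weakly identified |
|---|---|---|
| Strategies and frequencies converge | Yes (Esponda and Pouzo, 2021) | **Yes** (Theorem 1) |
| Only frequencies converge | **Yes** (Theorem 1) | **Yes** if the limit is pure (Theorem 1); **no** in general (Example 1) |

*Table 1: Is the limit a Berk-Nash equilibrium? Finite spaces, true transitions with full support, any discount factor.*

Theorem 1 also covers compact state and action spaces. Anderson, Duanmu, Ghosh and Khan (2024) give a foundation for such spaces under identification and convergence of frequencies in total variation, and ask whether weak convergence suffices. We show that it does when subjective densities are continuous and positive, and we relax identification there as well. We do not cover the unbounded likelihood ratios that they allow.

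The proof studies the long-run joint distribution of states, actions and beliefs. If behavior is steady, the support of this distribution is closed under updating along every path that can occur. Repeating a cycle of transitions many times leads to beliefs concentrated on the theories that explain that cycle best. A belief with minimal support therefore contains only theories that agree on all cycles, and a maximum principle shows that they agree on each on-path transition. Thus learning itself produces a belief with the property that weak identification was meant to guarantee.

Four further results complete the analysis. Proposition 1 shows that our recurrence condition on the true process cannot be weakened without restricting the agent's model or payoffs. Theorem 2 gives such restrictions; it contains the 2021 theorems described above. Theorem 3 assumes no convergence and shows that frequencies follow a best-reply dynamic built from fixed-belief problems. Theorem 4 characterizes the pure steady states.

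Two papers on static problems are close to ours. Fudenberg, Lanzani and Strack (2021) dispense with identification when a pure action converges, supports are common, and the prior satisfies a thickness condition. They obtain the stronger conclusion of a *uniform* equilibrium. The idea that sampling fluctuations separate equally good models is theirs and Berk's. Our argument uses no central limit theorem or thickness condition, and it allows Markov states, mixed limits and infinitely many deviations. Esponda, Pouzo and Yamamoto (2021) derive a differential inclusion for action frequencies and relate its rest points to equilibrium under weak identification. Theorems 1(ii) and 3 are Markov counterparts of their results. Jin (2026) refines the static theory in a different direction. Stationary joint distributions of states and best-fitting beliefs appear in Molavi (2019), and the occupation-measure technique is standard in stochastic averaging (Kurtz, 1992).

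Sections 2 and 3 describe the framework. Section 4 contains the foundation and Section 5 the refinement.

## 2 Markov Decision Processes

Spaces of probability measures carry the weak topology throughout.

**Definition 1.** A **Markov Decision Process** (MDP) consists of

- compact metric spaces $\mathbb S$ of states and $\mathbb X$ of actions;
- a continuous constraint correspondence $\Gamma$ with nonempty compact values and graph $G$;
- an initial distribution over states and a continuous transition function $Q:G\to\Delta(\mathbb S)$;
- a continuous payoff $\pi:G\times\mathbb S\to\mathbb R$ and a discount factor $\delta\in[0,1)$.

The MDP is *finite* if $\mathbb S$ and $\mathbb X$ are finite. We write $e=(s,x)$ and $e'=(s',x')$ for elements of $G$ and call them *pairs*. A *strategy* is a Borel kernel $\sigma(dx\mid s)$ carried by $\Gamma(s)$. For a transition function $P$, a pair $(s,x)$ is *optimal in MDP($P$)* if $x$ attains the maximum in
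$$V_P(s)=\max_{x\in\Gamma(s)}\int\{\pi(s,x,s')+\delta V_P(s')\}\,P(ds'\mid s,x).\tag{1}$$

A distribution $m\in\Delta(G)$ with state marginal $m_{\mathbb S}$ is *stationary* if $m_{\mathbb S}=\int Q(\cdot\mid e)\,m(de)$. It *visits* the states in $\operatorname{supp}m_{\mathbb S}$. It is *pure* if it gives probability one to the graph of a deterministic strategy.

**Definition 2.** The MDP is **recurrent** if there is no nonempty closed set $A\subsetneq\mathbb S$ such that every $s\in A$ has a feasible action $x$ with $Q(A\mid s,x)=1$.

A finite MDP is recurrent exactly when every deterministic strategy induces an irreducible chain. For $e,e'\in\operatorname{supp}m$, write $e\to e'$ if $s'\in\operatorname{supp}Q(\cdot\mid e)$.

**Definition 3.** A stationary $m$ is **irreducible** if either the MDP is finite and the directed graph $\to$ on $\operatorname{supp}m$ is strongly connected, or there is $\kappa>0$ such that $Q(\cdot\mid e)\ge\kappa\, m_{\mathbb S}$ for all $e\in\operatorname{supp}m$.

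In the second case the graph is complete. In a finite recurrent MDP, every stationary distribution is irreducible and visits every state. To see this, apply Definition 2 to the states of the pairs reachable from a given pair in one or more steps.

## 3 Subjective Markov Decision Processes

### 3.1 Setup

**Definition 4.** A **Subjective Markov Decision Process** (SMDP) is an MDP together with transition functions $(Q_\theta)_{\theta\in\Theta}$, called *models*, where $\Theta$ is compact metric. It is **regular** if there is a weakly continuous kernel $R$ from $G$ to the finite measures on $\mathbb S$ with respect to which $Q$ has a bounded density and $Q_\theta$ has a density $q_\theta(e,s')$ jointly continuous in $(\theta,e,s')$, and one of the following holds.

- **(F)** The MDP is finite, $R$ is counting measure, and a dense set of parameters $\theta$ satisfy $Q_\theta(s'\mid e)>0$ whenever $Q(s'\mid e)>0$.
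- **(C)** $q_\theta(e,s')>0$ for all $(\theta,e,s')$.

Case (F) includes every regular SMDP of Esponda and Pouzo (2015, 2021). All SMDPs below are regular.

### 3.2 Equilibrium

Let $m\otimes Q$ denote the measure $m(de)Q(ds'\mid e)$. The *closest models* given $m$ are the minimizers of the weighted Kullback-Leibler divergence, that is, the elements of
$$\Theta_Q(m)=\arg\max_{\theta\in\Theta}\int\ln q_\theta\;d(m\otimes Q).$$
The objective is upper semicontinuous and is finite for some $\theta$, so this set is nonempty and compact. Moreover,
$$q_\theta(e,s')>0\quad\text{for all }\theta\in\Theta_Q(m),\ e\in\operatorname{supp}m,\ s'\in\operatorname{supp}Q(\cdot\mid e).\tag{2}$$
In case (F), this holds because the maximum is finite.

**Definition 5.** Let $BR(m)$ be the set of stationary $n\in\Delta(G)$ for which there is $\mu\in\Delta(\Theta_Q(m))$ such that every pair in $\operatorname{supp}n$ is optimal in MDP($\bar Q_\mu$). A **Berk-Nash equilibrium** is a distribution $m$ with $m\in BR(m)$.

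This is the equilibrium notion of Esponda and Pouzo (2021). If the MDP is finite and $m$ visits every state, it says that $(\sigma,m)$, with $\sigma(x\mid s)=m(s,x)/m_{\mathbb S}(s)$, is an equilibrium in the sense of their 2015 paper.

### 3.3 Identification

**Definition 6.** Given $m$, the SMDP is **identified** if all closest models have the same transition function. It is **weakly identified** if they have the same $Q_\theta(\cdot\mid e)$ at each $e\in\operatorname{supp}m$. It satisfies the **support condition** if, at each $e\in\operatorname{supp}m$, the measures $Q_\theta(\cdot\mid e)$, $\theta\in\Theta_Q(m)$, coincide outside $\operatorname{supp}Q(\cdot\mid e)$.

Each property implies the next. The support condition concerns only transitions that cannot happen. It holds automatically if $Q$ has full support, or if the agent knows which transitions are impossible.

## 4 Equilibrium foundation

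### 4.1 Learning

The Bayesian operator is $B(e,s',\mu)(d\theta)\propto q_\theta(e,s')\mu(d\theta)$. It is continuous on the open set where $\int q_\theta(e,s')\mu(d\theta)>0$. Elsewhere we set it equal to $\mu$. The agent solves
$$W(s,\mu)=\max_{x\in\Gamma(s)}U((s,x),\mu),\qquad U(e,\mu)=\int\{\pi(e,s')+\delta W(s',B(e,s',\mu))\}\,\bar Q_\mu(ds'\mid e).$$

We use two standard facts about this problem (see Rieder, 1975). The functions $W$ and $U$ are continuous. Also, $U(e,\mu)$ is the supremum, over history-dependent plans that begin with $e$, of the $\mu$-average of the plan's expected discounted payoff under $Q_\theta$.

A pair $e$ is *Bayes-optimal at $\mu$* if $U(e,\mu)=W(s,\mu)$. It is *uninformative at $\mu$* if $Q_\theta(\cdot\mid e)$ is the same for all $\theta\in\operatorname{supp}\mu$. In that case, continuity of the densities gives $B(e,s',\mu)=\mu$ for all $s'\in\operatorname{supp}R(\cdot\mid e)$.

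Throughout this section, we fix any $\delta\in[0,1)$, any full-support prior $\mu_0$, and any *optimal policy*, that is, a Borel kernel $f(dx\mid s,\mu)$ carried by Bayes-optimal actions. The process is given by
$$\sigma_t=f(\cdot\mid\cdot,\mu_t),\quad x_t\sim\sigma_t(\cdot\mid s_t),\quad s_{t+1}\sim Q(\cdot\mid e_t),\quad\mu_{t+1}=B(e_t,s_{t+1},\mu_t).$$
The *frequency* $m_t$ is the empirical distribution of $e_0,\dots,e_{t-1}$.

**Definition 7.** Along a history with $m_t\to m$, behavior is **steady** if $m$ is pure, or if there is a continuous strategy $\sigma$ such that
$$\frac1T\sum_{t<T}d\big(\sigma_t(\cdot\mid s_t),\sigma(\cdot\mid s_t)\big)\to0,$$
where $d$ is the Prokhorov metric.

In a finite MDP, this is weaker than convergence of $\sigma_t$.

**Definition 8.** A stationary $m$ is **settled** if there is $\mu\in\Delta(\Theta_Q(m))$ at which every pair in $\operatorname{supp}m$ is both Bayes-optimal and uninformative.

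The agent may still believe that she could learn from other actions, so this is weaker than the exhaustive learning of Esponda and Pouzo (2015). The first lemma explains why visiting every state matters. That observation is due to Esponda and Pouzo (2021); we prove the form that we need.

**Lemma 1.** *Let $D\subseteq G$ be closed and contain a pair at every state. Suppose that every pair in $D$ is Bayes-optimal and uninformative at $\mu$. Then every deterministic strategy with graph in $D$ has value $W(\cdot,\mu)$ under each $\theta\in\operatorname{supp}\mu$, and every pair in $D$ is optimal in MDP($\bar Q_\mu$). In particular, a settled distribution that visits every state is a Berk-Nash equilibrium.*

*Proof.* See the Appendix. ∎

Beliefs need not converge, so we work with their long-run distribution.

**Definition 9.** A distribution $\lambda\in\Delta(G\times\Delta(\Theta))$ is **consistent with** $m$ if

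(a) for every $(e,\mu)\in\operatorname{supp}\lambda$, we have $e\in\operatorname{supp}m$, $\mu\in\Delta(\Theta_Q(m))$, and $e$ is Bayes-optimal at $\mu$;

(b) when $(e,\mu)\sim\lambda$ and $s'\sim Q(\cdot\mid e)$, the law of $(s',B(e,s',\mu))$ equals the law of $(s,\mu)$.

It is **generated by a strategy** $\sigma$ if the conditional law of $x$ given $(s,\mu)$ is $\sigma(\cdot\mid s)$.

By (b), the marginal of $\lambda$ on $G$ is stationary. Below, $\mathbf 1_y$ denotes the point mass at $y$.

**Lemma 2.** *The following holds for almost every history.*

*(i) Every sequence of dates tending to infinity has a subsequence $(T_k)$ for which there is a measurable family of probability measures $(\lambda_u)_{u>0}$ with*
$$\frac1{T_k}\sum_{t<uT_k}\mathbf 1_{(e_t,\mu_t)}\to\int_0^u\lambda_v\,dv\qquad\text{for all }u>0.\tag{3}$$
*Let $n(u)$ be the marginal of $\lambda_u$ on $G$, and let $m(u)=u^{-1}\int_0^un(v)\,dv$. Then $\lambda_u$ is consistent with $m(u)$ for almost every $u$.*

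*(ii) If $m_t\to m$, then $m$ is the marginal of some $\lambda$ consistent with $m$. If behavior is also steady, $\lambda$ can be chosen to be generated by a strategy.*

*Proof.* See the Appendix. ∎

Under a consistent distribution, different actions may be justified by different beliefs, and an action may be chosen only for the information it provides. The next two lemmas give different ways to find one belief that justifies all the actions and makes them uninformative.

**Lemma 3.** *Suppose that the MDP is recurrent and the SMDP is weakly identified given $m$. Let $\lambda$ be consistent with $m$ and have marginal $n$ on $G$. Then $n$ visits every state, and there is $\mu\in\Delta(\Theta_Q(m))$ at which every pair in $\operatorname{supp}n$ is Bayes-optimal and uninformative.*

**Lemma 4.** *Suppose that $m$ is irreducible and the support condition holds given $m$. If $m$ is the marginal of some $\lambda$ that is consistent with $m$ and generated by a strategy, then $m$ is settled.*

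*Proofs.* See the Appendix. ∎

### 4.2 The main result

**Theorem 1.** *For almost every history, if $m_t$ converges weakly to some $m$, then $m$ is a Berk-Nash equilibrium provided that at least one of the following holds:*

*(i) the SMDP is identified given $m$;*

*(ii) the MDP is recurrent and the SMDP is weakly identified given $m$;*

*(iii) behavior is steady, $m$ is irreducible and visits every state, and the support condition holds given $m$.*

*Proof.* Let $\lambda$ be given by Lemma 2(ii); in particular, $m$ is stationary. In case (i), let $Q^*$ be the common transition function of the closest models. At any $\mu\in\Delta(\Theta_Q(m))$ every pair is uninformative, so $W(\cdot,\mu)$ solves (1) with $P=Q^*$. The pairs that are Bayes-optimal at $\mu$ are therefore those that are optimal in MDP($Q^*$). The conclusion follows because, by compactness, $\operatorname{supp}m$ is the projection of $\operatorname{supp}\lambda$. In cases (ii) and (iii), $m$ is settled and visits every state, by Lemmas 3 and 4 respectively. Lemma 1 applies. ∎

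Cases (i) and (ii) assume nothing about the convergence of strategies, and case (iii) does not assume weak identification. The side conditions all hold in the following setting.

**Corollary 1.** *Suppose that $Q$ has a density, uniformly bounded above and away from zero, with respect to a probability measure with full support on $\mathbb S$. Almost surely, if $m_t\to m$ and either behavior is steady or the SMDP is weakly identified given $m$, then $m$ is a Berk-Nash equilibrium.*

In a finite MDP the hypothesis is just $Q(s'\mid e)>0$ for all $(e,s')$. Every stable pair $(\sigma,m)$ of Esponda and Pouzo (2015) is then an equilibrium, with no assumption on patience, identification or limiting beliefs.

### 4.3 Examples

The first example, a variant of the cycles in Nyarko (1991), shows that steadiness and weak identification cannot both be dropped.

**Example 1.** Let $\mathbb S=\{0,1\}$, $\Theta=\{1/4,3/4\}$ and $Q_\theta(1\mid e)=\theta$, with a uniform prior. Action $h$ pays $s'$, action $l$ pays $1-s'$, and action $c$ pays $3/5$. The true probability of $s'=1$ is $1/4$ after $h$, $3/4$ after $l$, and $1/2$ after $c$.

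The agent thinks that actions do not affect transitions, so she acts myopically for every $\delta$. Let $k_t$ be the number of ones minus the number of zeros among $s_1,\dots,s_t$. Her posterior odds on $\theta=3/4$ are $3^{k_t}$, and at $k_t=1$ she assigns probability $5/8>3/5$ to $s'=1$. She therefore plays $h$, $c$ or $l$ according as $k_t$ is positive, zero or negative.

The chain $(k_t)$ drifts toward zero and is positive recurrent. Hence $m_t$ converges almost surely to a distribution that uses all three actions. This is not an equilibrium, because no belief makes both $h$ and $l$ at least as good as $c$. □

The second example shows that case (iii) needs the support condition.

**Example 2.** Let $\delta\in(0,1)$, let $\mathbb S$ be the integers modulo 3, and let $\Theta=\{1,2\}$ with a uniform prior. The true next state is always $s+1$. The actions are *wait*, *test*, $b_1$ and $b_2$. After *wait*, both models predict $s+1$. After any other action, model $\theta$ gives probability $1/2$ to each of $s+1$ and $s+1+\theta$. *Wait* pays $0$ and *test* pays $-\delta/8$. Bet $b_i$ pays $0$ if $s'=s+1$, pays $1$ if $s'=s+1+i$, and pays $-2$ otherwise.

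By symmetry, values do not depend on the state. Knowing $\theta$ is worth $w=1/(2(1-\delta))$, and the value $v\ge0$ at the prior satisfies
$$v=\max\{\delta v,\ -\delta/8+\delta(v+w)/2,\ -1/4+\delta(v+w)/2\}.$$
The middle term is positive, so $v>0$ and *test* is the only Bayes-optimal action. The realized transitions never change the belief, and the agent tests forever. The MDP is recurrent and the limit is pure. But under any fixed belief, *test* is strictly worse than *wait*. □

Esponda and Pouzo (2015) give an example with unvisited states in which the foundation fails. A construction in the same spirit works for every non-recurrent process with at least three actions per state and every positive discount factor.

**Proposition 1.** *Fix finite spaces with at least three feasible actions at each state, a full-support initial distribution, a transition function $Q$ that is not recurrent, and $\delta\in(0,1)$. There are payoffs, a regular family of two models, and a full-support prior such that, under every optimal policy, with positive probability $\sigma_t$ is constant and $m_t\to m$, where the SMDP is weakly identified given $m$ and $m$ is not a Berk-Nash equilibrium.*

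*Proof.* See the Appendix. ∎

Within this class, recurrence is therefore necessary and sufficient for weakly identified limits to be equilibria for all payoffs and all regular families.

### 4.4 Unvisited states

When some states are not visited, the foundation can be restored by restricting the agent's model. Consider case (F). State $s$ is a *copy* of state $r$ if $\Gamma(s)=\Gamma(r)$, $\pi(s,\cdot,\cdot)=\pi(r,\cdot,\cdot)$, and $Q_\theta(\cdot\mid s,\cdot)=Q_\theta(\cdot\mid r,\cdot)$ for all $\theta$. The family is *separable at $s$* if, for all $\theta,\theta'$, some model agrees with $Q_{\theta'}$ at $s$ and with $Q_\theta$ at all other states. Separability is the state-wise rectangularity used in robust control (Wiesemann, Kuhn and Rustem, 2013). It does not require the prior to be independent across states.

**Theorem 2.** *In case (F), the following holds for almost every history. Suppose that $m_t\to m$ and that either*

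- *behavior is steady, $m$ is irreducible, and the support condition holds given $m$; or*
- *$\sigma_t$ converges and the SMDP is weakly identified given $m$.*

*Then $m$ is settled. It is a Berk-Nash equilibrium if, in addition, one of the following holds:*

*(a) each unvisited state is a copy of a visited state, or is a state at which all closest models agree for every action;*

*(b) the family is separable at each unvisited state, and $Q_\theta(\operatorname{supp}m_{\mathbb S}\mid e)=1$ for all $\theta\in\Theta_Q(m)$ and $e\in\operatorname{supp}m$.*

*Proof.* See the Appendix. ∎

Condition (a) includes the three cases of Esponda and Pouzo (2021), since in a subjectively static model all states are copies of one another. Condition (b) holds for every correctly specified separable family. Under (b), the supporting belief is constructed by a minimax argument and need not be a limit of the agent's posteriors.

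### 4.5 Frequencies that do not converge

Let $\Omega$ be the set of limit points of $(m_t)$. Write $BR(M)=\bigcup_{m\in M}BR(m)$, and let $\overline{\operatorname{co}}$ denote the closed convex hull.

**Theorem 3.** *Suppose that the MDP is recurrent and the SMDP is weakly identified given every stationary distribution. Almost surely, every sequence of dates tending to infinity has a subsequence $(T_k)$ such that $m_{\lceil uT_k\rceil}\to m(u)$ for all $u>0$, where*
$$m(u)=\frac1u\int_0^un(v)\,dv,\qquad n(v)\in BR(m(v))\ \text{ for almost every }v.\tag{4}$$
*Consequently, $\Omega\subseteq\overline{\operatorname{co}}\,BR(\Omega)$.*

*Proof.* Apply Lemma 2(i). Almost every $n(v)$ is stationary, so every $m(u)$ is stationary. Lemma 3, followed by Lemma 1 with $D=\operatorname{supp}n(v)$, gives (4). Any point of $\Omega$ can be obtained as $m(1)$, and every $m(v)$ lies in $\Omega$. This proves the inclusion. ∎

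*Remark 1.* In a finite MDP, (4) says that $y(\tau)=m(\exp\tau)$ solves $\dot y\in BR(y)-y$. The inclusion of Esponda, Pouzo and Yamamoto (2021) is stated in terms of the agent's policy correspondence. The correspondence $BR$ is computed from (1) alone, even for a patient agent, and its fixed points are exactly the Berk-Nash equilibria.

*Remark 2.* Theorem 3 yields a test for convergence, in the spirit of Berk-Nash rationalizability (Esponda and Pouzo, 2025). Let $M_0$ be the set of stationary distributions and $M_{j+1}=\overline{\operatorname{co}}\,BR(M_j)$. By induction, $\Omega\subseteq\bigcap_jM_j$. If this intersection is a single point, frequencies converge to it almost surely from every full-support prior, and it is an equilibrium by Theorem 1.

## 5 Equilibrium refinements

In recurrent environments, the limits covered by Theorem 1 are settled. This refines Berk-Nash equilibrium by requiring that no experiment be worthwhile. We now show that, for pure limits and generic payoffs, no further refinement is possible without restricting the prior.

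**Theorem 4.** *Consider case (F) with a recurrent MDP. Let $\sigma$ be a deterministic strategy with stationary distribution $m$. Suppose that either the SMDP is weakly identified given $m$, or the support condition holds given $m$ and $\Theta_Q(m)$ has empty interior in $\Theta$. For every $\delta$ and Lebesgue-almost every $\pi\in\mathbb R^{G\times\mathbb S}$, the following are equivalent:*

*(i) for some full-support prior and optimal policy, $m_t\to m$ with positive probability;*

*(ii) $m$ is settled;*

*(iii) for every $\varepsilon>0$, there is a full-support prior under which every optimal policy follows $\sigma$ forever with probability at least $1-\varepsilon$.*

*Proof.* See the Appendix. ∎

The proof of (iii) keeps likelihood ratios small for all time, as in the stability theorem of Fudenberg, Lanzani and Strack (2021). Their uniformity requirement does not appear because the prior may be very thin near the other closest models.

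## 6 Conclusion

When every transition is possible, a limit of state-action frequencies is a Berk-Nash equilibrium if behavior is steady or if the model is weakly identified. In finite problems of this kind, the equilibrium approach can miss a limit only if the agent keeps changing her behavior and her best-fitting models disagree on the path of play. Example 1 shows that it can then indeed fail.

We have not shown that frequencies converge in general, and Remark 2 gives only a sufficient condition. Noncompact state spaces, and continuous models with unbounded likelihood ratios, are also outside our results.

## Appendix

We use two elementary facts about supports. On a compact product space, the support of a marginal is the projection of the support. If a Borel map is continuous at a point in the support of a measure, it sends that point into the support of the image measure.

**Proof of Lemma 1.** Since $D$ is compact and projects onto $\mathbb S$, it contains the graph of a Borel function. Let $a$ be any such function, and put $w=W(\cdot,\mu)$. Pairs in $D$ are Bayes-optimal and leave the belief unchanged, so
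$$w(s)=\int\{\pi(e,s')+\delta w(s')\}\,Q_\theta(ds'\mid e)\qquad\text{for all }e\in D,\ \theta\in\operatorname{supp}\mu.\tag{5}$$
By uniqueness of the bounded solution to the policy evaluation equation, $w$ is the value of $a$ under each $\theta\in\operatorname{supp}\mu$.

Now take any $e\in G$ and consider the plan that begins with $e$ and follows $a$ thereafter. Its continuation value does not depend on $\theta\in\operatorname{supp}\mu$. Hence
$$\int\{\pi(e,s')+\delta w(s')\}\,\bar Q_\mu(ds'\mid e)\le U(e,\mu)\le w(s),$$
with equality on $D$ by (5). Thus $w$ solves (1) for $P=\bar Q_\mu$, and the pairs in $D$ attain the maximum. For the last statement, take $D=\operatorname{supp}m$. □

The proof of Lemma 2 uses the following claim. Part (ii) is Berk's argument, as adapted by Esponda and Pouzo (2015), applied along subsequences.

**Claim A.** *The following holds on a set of histories of probability one.*

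*(i) For all continuous $g$ on $G\times\Delta(\Theta)\times\mathbb S$ and all continuous $\tilde g$ on $\mathbb S\times\mathbb X\times\Delta(\Theta)$,*
$$\frac1T\sum_{t<T}\Big[g(e_t,\mu_t,s_{t+1})-\int g(e_t,\mu_t,s')\,Q(ds'\mid e_t)\Big]\to0,$$
$$\frac1T\sum_{t<T}\Big[\tilde g(s_t,x_t,\mu_t)-\int\tilde g(s_t,x,\mu_t)\,\sigma_t(dx\mid s_t)\Big]\to0.$$

*(ii) Whenever $t_k\to\infty$ and $(m_{t_k},\mu_{t_k})\to(m,\mu)$, we have $\mu\in\Delta(\Theta_Q(m))$.*

*Proof.* (i) Apply the strong law for bounded martingale differences to countable dense sets of functions, and extend by uniform approximation.

(ii) Fix a history satisfying (i). In case (F), require also that all its transitions have positive probability under $Q$. The parameters that give positive probability to all such transitions form a nonempty open set, so Bayes' rule applies at every date.

Let $p_t$ be the empirical distribution of $(e_\tau,s_{\tau+1})$, $\tau<t$. By (i) and continuity of $Q$, we have $p_{t_k}\to p=m\otimes Q$. Put $\Lambda(p',\theta)=\int\ln q_\theta\,dp'$ and $\Lambda^*=\max_\theta\Lambda(p,\theta)$. Then
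$$\mu_t(d\theta)\propto\exp\{t\Lambda(p_t,\theta)\}\,\mu_0(d\theta).$$
The function $\Lambda$ is jointly upper semicontinuous, as the decreasing limit of the continuous functions $\int\ln(q_\theta+1/j)\,dp'$. So if $F\subseteq\Theta$ is closed and disjoint from $\Theta_Q(m)$, there is $\eta>0$ such that $\sup_F\Lambda(p_{t_k},\cdot)\le\Lambda^*-3\eta$ for large $k$.

There is also a nonempty open set $O$ on which $\Lambda(p_{t_k},\cdot)\ge\Lambda^*-2\eta$ for large $k$. In case (C), this follows from joint continuity of $\Lambda$. In case (F), $\Lambda(p,\cdot)$ is continuous with values in $[-\infty,0]$, so some $\hat\theta$ in the dense set of Definition 4 has $\Lambda(p,\hat\theta)>\Lambda^*-\eta$. Restricted to distributions over transitions that are possible under $Q$, the function $\Lambda$ is jointly continuous at $(p,\hat\theta)$, which gives $O$.

It follows that $\mu_{t_k}(F)\le\exp(-\eta t_k)/\mu_0(O)\to0$. Thus $\mu$ vanishes on the interior of $F$. Countably many such interiors cover the complement of $\Theta_Q(m)$. □

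**Proof of Lemma 2.** Fix a history as in Claim A.

(i) Consider the measures $T_k^{-1}\sum_{t\ge0}\mathbf 1_{(t/T_k,e_t,\mu_t)}$ on $[0,\infty)\times G\times\Delta(\Theta)$. Their first marginals converge to Lebesgue measure, and the other factors are compact. A subsequence therefore converges vaguely to a measure $\Phi=du\,\lambda_u(de,d\mu)$. Since Lebesgue measure has no atoms, (3) follows. In particular, $m_{t_k}\to m(u)$ whenever $t_k/T_k\to u>0$.

We verify condition (a) of Definition 9. Any $(u,e,\mu)\in\operatorname{supp}\Phi$ with $u>0$ is a limit of points $(t_k/T_k,e_{t_k},\mu_{t_k})$. Claim A(ii) gives $\mu\in\Delta(\Theta_Q(m(u)))$. Continuity of $U$ and $W$ shows that $e$ is Bayes-optimal at $\mu$. For almost every $u$, we have $\{u\}\times\operatorname{supp}\lambda_u\subseteq\operatorname{supp}\Phi$, so these two properties hold on $\operatorname{supp}\lambda_u$.

Next let $O$ belong to a countable base of $G$. The set of $u$ with $m(u)(O)=0$ is an initial interval, possibly empty, and $n(u)(O)=0$ almost everywhere on it. Hence $\operatorname{supp}n(u)\subseteq\operatorname{supp}m(u)$ for almost every $u$. This proves (a).

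For (b), fix $0<a<b$. By (3) and Claim A(i),
$$\frac1{T_k}\sum_{aT_k\le t<bT_k}\mathbf 1_{(e_t,\mu_t,s_{t+1})}\to\int_a^b\lambda_u\otimes Q\;du.\tag{6}$$
Let $g$ be continuous on $\mathbb S\times\Delta(\Theta)$. The bounded function $g(s',B(e,s',\mu))-g(s,\mu)$ is continuous almost everywhere under the limit in (6), by (a) and (2). Its integral under the left side of (6) telescopes and tends to zero. Its integral under the limit is therefore zero. Since $a$ and $b$ are arbitrary, its integral under $\lambda_u\otimes Q$ is zero for almost every $u$. Letting $g$ range over a countable dense set proves (b).

(ii) If $m_t\to m$, then $m(u)=m$ for all $u$, and so $n(u)=m$ for almost every $u$. Almost every $\lambda_u$ therefore has the first required property.

If $m$ is pure, $x$ is a fixed function of $s$ almost surely under any measure with marginal $m$. Such a measure is generated by a strategy.

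Otherwise, let $\sigma$ be the continuous strategy in Definition 7. For continuous $\tilde g$, the functions $\tilde g(s,\cdot,\mu)$ are uniformly bounded and equicontinuous. We may therefore replace $\sigma_t$ by $\sigma$ in Claim A(i). The function $\tilde g(s,x,\mu)-\int\tilde g(s,\hat x,\mu)\,\sigma(d\hat x\mid s)$ is continuous, so by (3) it integrates to zero under almost every $\lambda_u$. Letting $\tilde g$ range over a countable dense set shows that almost every $\lambda_u$ is generated by $\sigma$. □

The next two proofs use a consequence of consistency.

**Claim B.** *Let $\lambda$ be consistent with $m$, and let $L=\operatorname{supp}\lambda$. If $(e,\mu)\in L$ and $s'\in\operatorname{supp}Q(\cdot\mid e)$, there is $x'$ such that $((s',x'),B(e,s',\mu))\in L$.*

*Proof.* For any open neighborhood $O$ of $s'$, the function $Q(O\mid\cdot)$ is lower semicontinuous and positive at $e$. Hence $(e,\mu,s')\in\operatorname{supp}(\lambda\otimes Q)$. By (2), $B$ is continuous at this point. Condition (b) then places $(s',B(e,s',\mu))$ in the support of the $(s,\mu)$-marginal of $\lambda$, which is the projection of $L$. □

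**Proof of Lemma 3.** Let $L=\operatorname{supp}\lambda$, let $M$ be its projection on $\Delta(\Theta)$, and for $\mu\in M$ let $D_\mu=\{e:(e,\mu)\in L\}$. These sets are nonempty and compact, and their union is $\operatorname{supp}n\subseteq\operatorname{supp}m$.

By weak identification, every pair in $\operatorname{supp}m$ is uninformative at every $\mu\in M$. Claim B then shows that, for $e\in D_\mu$, the support of $Q(\cdot\mid e)$ lies in the projection of $D_\mu$ on $\mathbb S$. By recurrence, this projection is all of $\mathbb S$. In particular, $n$ visits every state.

Let $a_\mu$ be a deterministic strategy with graph in $D_\mu$. By Lemma 1 and weak identification, it has value $W(\cdot,\mu)$ under every closest model. An agent with any belief $\mu'\in M$ can follow $a_\mu$, so $W(\cdot,\mu')\ge W(\cdot,\mu)$. By symmetry, $W(\cdot,\mu)$ is the same function $w$ for all $\mu\in M$.

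For $e\in\operatorname{supp}m$ and any closest model $\theta$, we now have
$$U(e,\mu)=\int\{\pi(e,s')+\delta w(s')\}\,Q_\theta(ds'\mid e),$$
which does not depend on $\mu\in M$. Each pair in $\operatorname{supp}n$ is Bayes-optimal at some belief in $M$, and therefore at all of them. □

**Proof of Lemma 4.** Let $L=\operatorname{supp}\lambda$, and let $\sigma$ generate $\lambda$, so that $m(ds,dx)=m_{\mathbb S}(ds)\sigma(dx\mid s)$.

*Step 1: $L$ is closed under updating along every edge.* We show that
$$(e,\mu)\in L\ \text{ and }\ e\to e'\quad\Longrightarrow\quad(e',B(e,s',\mu))\in L.\tag{7}$$
Draw $(e,\mu)\sim\lambda$, $s'\sim Q(\cdot\mid e)$ and $x'\sim\sigma(\cdot\mid s')$. By condition (b) and the fact that $\sigma$ generates $\lambda$, the law of $(e',B(e,s',\mu))$ is $\lambda$.

Every triple $(e,\mu,e')$ satisfying the hypothesis of (7) lies in the support of this draw. In the first case of Definition 3, this is because $Q(s'\mid e)\sigma(x'\mid s')>0$. In the second, the law of the draw dominates $\kappa$ times the product of $\lambda$ and $m$. By (2), $B$ is continuous at the triple, and (7) follows.

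*Step 2: a belief with minimal support.* Fix $e^0\in\operatorname{supp}m$. The set $F=\{\mu:(e^0,\mu)\in L\}$ is nonempty and compact. Order the supports of its members by inclusion. For any chain $(C_i)$ of these supports, the sets $\{\mu\in F:\mu(C_i)=1\}$ are nonempty, compact and nested. They have a common element, whose support lies in $\bigcap_iC_i$. By Zorn's lemma, some $\mu^*\in F$ has a minimal support $C$. Note that $C\subseteq\Theta_Q(m)$.

*Step 3: models in $C$ agree on cycles.* Take a closed walk $e^0\to e^1\to\dots\to e^k=e^0$, where $e^i=(s^i,x^i)$, and let
$$\ell(\theta)=\prod_{i<k}q_\theta(e^i,s^{i+1}).$$
This function is continuous, and by (2) it is positive on $C$. Going around the walk $j$ times and using (7), we find that the belief proportional to $\ell^j\mu^*$ belongs to $F$.

As $j\to\infty$, any limit point of these beliefs belongs to $F$ and is carried by $\arg\max_C\ell$. The latter holds because $\mu^*$ gives positive mass to every neighborhood of a maximizer. By minimality of $C$, the function $\ell$ is constant on $C$.

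*Step 4: models in $C$ agree on transitions.* Fix $\theta,\theta'\in C$ and put $\psi=q_\theta/q_{\theta'}$. Let $h(e)$ be the product of $\psi$ along a walk from $e^0$ to $e$. It does not depend on the walk, because we can append a fixed walk back to $e^0$ and apply Step 3. Thus $h(e^0)=1$ and
$$h(e')=h(e)\,\psi(e,s')\qquad\text{whenever }e\to e'.\tag{8}$$
The function $h$ attains a maximum on $\operatorname{supp}m$. This is clear in the finite case. In the other case the graph is complete, so $h(e')=\psi(e^0,s')$ is continuous.

Let $e$ be a maximizer and let $A=\operatorname{supp}Q(\cdot\mid e)$. By Claim B, each $s'\in A$ is the state of some pair in $\operatorname{supp}m$. So (8) gives $q_\theta(e,\cdot)\le q_{\theta'}(e,\cdot)$ on $A$. By the support condition, $Q_\theta(\cdot\mid e)$ and $Q_{\theta'}(\cdot\mid e)$ coincide outside $A$. Hence $Q_\theta(\cdot\mid e)\le Q_{\theta'}(\cdot\mid e)$, and since both are probability measures they are equal.

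Their continuous densities then agree on $\operatorname{supp}R(\cdot\mid e)$, which contains $A$. By (8), every successor of $e$ also maximizes $h$. Since the graph is strongly connected, every pair in $\operatorname{supp}m$ is a maximizer, and the two models agree at all these pairs.

*Step 5: conclusion.* By Step 4, every pair in $\operatorname{supp}m$ is uninformative at $\mu^*$. Applying (7) along walks from $e^0$ gives $(e,\mu^*)\in L$ for every $e\in\operatorname{supp}m$. All these pairs are therefore Bayes-optimal at $\mu^*$. □

**Proof of Proposition 1.** Some deterministic strategy $\sigma$ has a recurrent class $A\ne\mathbb S$. Let $m$ be its stationary distribution on $A$. Choose $r\in A$, $o\notin A$, and distinct actions $x_1,x_2\in\Gamma(r)\setminus\{\sigma(r)\}$. Fix $c>(1+\delta)/(1-\delta)$. Let $\Theta=\{1,2\}$ with a uniform prior $\mu_0$, and define models and payoffs as follows.

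- On $\operatorname{supp}m$, both models equal $Q$ and payoffs are zero.
- At $(r,x_1)$, at $(r,x_2)$, and at all pairs with state $o$, model 1 moves to $r$ and model 2 moves to $o$. Payoffs are $\pi(r,x_1,r)=\pi(r,x_2,o)=1$, $\pi(r,x_1,o)=\pi(r,x_2,r)=-c$, $\pi(o,x,r)=2c/\delta$ for all $x$, and zero otherwise.
- At all remaining pairs, both models move to $r$ and the payoff is $-1$.

Consider first the Bayesian agent. Starting in $A$, model 1 never reaches $o$ and model 2 never leaves it. The prize $2c/\delta$ is thus never collected, and
$$U((r,x_i),\mu_0)\le\frac{1-c}2+\frac{\delta}{1-\delta}<0.$$
All other pairs with states in $A$ are uninformative, pay at most zero, and lead to $A$ under both models. Hence $\bar w=\max_AW(\cdot,\mu_0)$ satisfies $\bar w\le\max\{\delta\bar w,0\}$. Following $\sigma$ yields zero, so $W(\cdot,\mu_0)=0$ on $A$, and $\sigma(s)$ is the unique Bayes-optimal action at each $s\in A$.

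Now fix a belief with weight $p$ on model 1, and let $V$ be its fixed-belief value. Then $V\ge0$ on $A$ and $V(o)\ge2cp/\delta$. Using $x_1$ or $x_2$,
$$V(r)\ge\max\{p+(1-p)c(2p-1),\ (1-p)+pc(1-2p)\}\ge1/2.$$
If $m$ were an equilibrium supported by this belief, we would have $V(r)=0$.

Finally, replace each $Q_\theta$ by $(1-\varepsilon)Q_\theta+\varepsilon Q$. This makes the family regular and changes nothing on $\operatorname{supp}m$. All the values above are continuous in $(\varepsilon,p)$, being uniform limits of finite-horizon values. For small $\varepsilon>0$, therefore, $\sigma$ is still uniquely Bayes-optimal on $A$ at $\mu_0$, and $V(r)>0$ for all $p$. If $s_0\in A$, the agent follows $\sigma$ forever with a constant belief, and $m_t\to m$ almost surely. □

**Proof of Theorem 2.** Under the first set of hypotheses, $m$ is settled by Lemmas 2 and 4. Under the second, $m$ is stationary by Lemma 2. Let $\sigma=\lim\sigma_t$ and let $\mu$ be a limit point of $(\mu_t)$. Claim A gives $m(s,x)=m_{\mathbb S}(s)\sigma(x\mid s)$ and $\mu\in\Delta(\Theta_Q(m))$. Each pair in $\operatorname{supp}m$ is Bayes-optimal at $\mu_t$ for all large $t$, and hence at $\mu$. It is uninformative at $\mu$ by weak identification. So $m$ is again settled. In either case, fix $\mu$ as in Definition 8.

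(a) Enlarge $\operatorname{supp}m$ by one pair at each unvisited state $s$. If $s$ is a copy of a visited state $r$, add $(s,x)$ for some $(r,x)\in\operatorname{supp}m$. This pair is uninformative at $\mu$, and it is Bayes-optimal because $U((s,\cdot),\mu)=U((r,\cdot),\mu)$. Otherwise all pairs at $s$ are uninformative, and we add a Bayes-optimal one. Lemma 1 applies to the enlarged set.

(b) Let $A=\operatorname{supp}m_{\mathbb S}$. For $v\in\mathbb R^{\mathbb S}$, write
$$H_\theta(e;v)=\sum_{s'}Q_\theta(s'\mid e)\{\pi(e,s')+\delta v(s')\}.$$
Set $v=W(\cdot,\mu)$ on $A$. Outside $A$, define $v$ as the unique solution of
$$v(o)=\max_{\alpha\in\Delta(\Gamma(o))}\ \min_{\theta\in\Theta}\ \sum_x\alpha(x)H_\theta((o,x);v),\qquad o\notin A.\tag{9}$$
The solution exists because the right side is a contraction, as in Shapley (1953). Pairs in $\operatorname{supp}m$ are Bayes-optimal and uninformative at $\mu$, and closest models send them into $A$. Hence
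$$H_\theta(e;v)=v(s)\qquad\text{for }e\in\operatorname{supp}m,\ \theta\in\operatorname{supp}\mu.\tag{10}$$

Let $\rho$ be a strategy that uses pairs in $\operatorname{supp}m$ on $A$ and a maximizer in (9) elsewhere. For each $\theta\in\operatorname{supp}\mu$, (9) and (10) give $\sum_x\rho(x\mid s)H_\theta((s,x);v)\ge v(s)$ at every state. Iterating, the value of $\rho$ under $\theta$ is at least $v$. The plan that plays $x$ once and then follows $\rho$ therefore shows that
$$v(s)=W(s,\mu)\ge\int H_\theta((s,x);v)\,\mu(d\theta)\qquad\text{for }s\in A,\ x\in\Gamma(s),\tag{11}$$
with equality on $\operatorname{supp}m$ by (10). By the minimax theorem, for each $o\notin A$ there is $\nu_o\in\Delta(\Theta)$ such that
$$v(o)=\max_{x\in\Gamma(o)}\int H_\theta((o,x);v)\,\nu_o(d\theta).\tag{12}$$

By Carathéodory's theorem, there are finitely supported $\tilde\mu\in\Delta(\Theta_Q(m))$ and $\tilde\nu_o\in\Delta(\Theta)$ with the same mean transition functions as $\mu$ and $\nu_o$. Draw $\theta\sim\tilde\mu$ and $\theta_o\sim\tilde\nu_o$ for each $o\notin A$. By repeated use of separability, choose a model that agrees with $\theta$ on $A$ and with $\theta_o$ at each $o$. It is a closest model, because it agrees with $\theta$ on $\operatorname{supp}m$.

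Let $\nu\in\Delta(\Theta_Q(m))$ be the law of this model. By (11) and (12), $v$ solves (1) for $P=\bar Q_\nu$, and every pair in $\operatorname{supp}m$ attains the maximum. □

**Proof of Theorem 4.** The distribution $m$ is pure and irreducible and visits every state, and the support condition holds. So (i) implies (ii) by Lemmas 2 and 4. The ergodic theorem for finite chains shows that (iii) implies (i). It remains to prove that (ii) implies (iii) for almost every $\pi$.

Let $N$ be the set of beliefs in $\Delta(\Theta_Q(m))$ at which all pairs in $\operatorname{supp}m$ are uninformative. It does not depend on $\pi$. It is compact, because it is defined by the vanishing of the variances of finitely many continuous functions of $\theta$. Let $\Pi$ be the set of payoffs for which $\sigma$ is Bayes-optimal in all states at some $\mu\in N$. Define $\Pi^\circ$ in the same way, requiring $\sigma$ to be uniquely Bayes-optimal. Since $U$ is jointly continuous in $(\pi,\mu)$, the set $\Pi$ is closed and $\Pi^\circ$ is open.

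Take $\pi\in\Pi$ with its belief $\mu$, and add $c>0$ to the payoffs of all pairs $(s,\sigma(s))$. Following $\sigma$ forever was optimal at $\mu$, and its value rises by $c/(1-\delta)$. A plan that begins with another action gains at most $\delta c/(1-\delta)$. The new payoff therefore lies in $\Pi^\circ$. Every line in this direction meets $\Pi\setminus\Pi^\circ$ at most once, so this Borel set is null by Fubini's theorem. Since (ii) says that $\pi\in\Pi$, it suffices to prove (iii) for $\pi\in\Pi^\circ$.

Fix such a payoff and its belief $\mu$. By continuity, there is $\eta>0$ such that $\sigma$ is uniquely Bayes-optimal in all states at every belief within total variation distance $\eta$ of $\mu$. Let $C$ be the set of closest models that agree on $\operatorname{supp}m$ with the models in $\operatorname{supp}\mu$. By hypothesis, $C\cup(\Theta\setminus\Theta_Q(m))$ is dense in $\Theta$. Choose a sequence $(\theta_j)_{j\ge1}$ in this set that is dense in $\Theta$, allowing repetitions.

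Run the true chain under $\sigma$. All models in $C$ give its histories the same likelihood, which is positive by (2). Let $Z_{j,t}$ be the likelihood of the first $t$ transitions under $\theta_j$, divided by this common likelihood. If $\theta_j\in C$, then $Z_{j,t}=1$. Otherwise $\theta_j$ is not a closest model, and the ergodic theorem gives $Z_{j,t}\to0$ almost surely. We can therefore choose $b_j\ge1$ with $\Pr(\sup_tZ_{j,t}>b_j)\le\varepsilon2^{-j}$.

Take the full-support prior
$$\mu_0\propto\mu+\eta\sum_j2^{-j}b_j^{-1}\mathbf 1_{\theta_j}.$$
With probability at least $1-\varepsilon$, we have $Z_{j,t}\le b_j$ for all $j$ and $t$. On this event, every posterior along the chain is proportional to $\mu$ plus a measure of mass at most $\eta$, so it lies within distance $\eta$ of $\mu$. By induction on $t$, every optimal policy follows $\sigma$ at all dates along these histories. □
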